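# Hyperparameter Selection for Latent Dirichlet Allocation Without Compactness or Geometric Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Latent Dirichlet Allocation, the empirical Bayes choice of the hyperparameter maximizes an intractable marginal likelihood. Xia and Doss (2020) estimate it from a Markov chain on the topic assignments and the hyperparameter. They prove consistency and asymptotic normality for a data augmentation chain on a compact hyperparameter space, and leave open the case of the Hamiltonian Monte Carlo chain that they recommend. We prove consistency, asymptotic normality, and strong consistency of a batching covariance estimate on the whole hyperparameter space, for every hyperparameter update that gives a Harris ergodic chain. No rate of convergence is needed. For compactly supported weights that do not depend on the topic assignments, the asymptotic covariance is within a factor of its value under independent sampling, and the factor does not depend on the hyperparameter update. The result covers the Hamiltonian chain for all values of its tuning parameters, although we show that this chain converges more slowly than any polynomial. We use an importance weighted estimator, and show that the Rao-Blackwellized estimator is inconsistent once compactness is dropped.

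*Key words and phrases:* Batch means, empirical Bayes, forward-backward martingale decomposition, Hamiltonian Monte Carlo, topic models.

# 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al., 2003) explains the words of a corpus through $T$ latent topics. There are $D$ documents, of lengths $n_1,\dots,n_D\ge1$, with $N=\sum_d n_d$ words in all, taken from a vocabulary of size $V$. Each topic is a distribution on the vocabulary with a $\mathrm{Dir}_V(\eta,\dots,\eta)$ prior. Each document has topic proportions with a $\mathrm{Dir}_T(\alpha_1,\dots,\alpha_T)$ prior. A word is produced by drawing a topic from the proportions of its document, and then drawing from that topic. To exclude trivial cases, we assume that $T\ge2$, $D\ge2$, some $n_d\ge2$, and at least two distinct words occur.

The hyperparameter $h=(\alpha_1,\dots,\alpha_T,\eta)$ lies in $\mathcal O=(0,\infty)^p$, with $p=T+1$. We also allow the symmetric model, in which the $\alpha_t$ are equal and $p=2$. Let $z\in\mathcal Z=\{1,\dots,T\}^N$ be the vector of topic assignments. Let $n_{dt}$ count the words of document $d$ assigned to topic $t$, and let $m_{tv}$ count the occurrences of term $v$ assigned to topic $t$. A dot denotes summation over an index. With $(x)_k=x(x+1)\cdots(x+k-1)$, the joint probability of $z$ and the observed corpus is

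$$
q_h(z)=\prod_{d=1}^D\frac{\prod_t(\alpha_t)_{n_{dt}}}{(\alpha_\cdot)_{n_d}}\ \prod_{t=1}^T\frac{\prod_v(\eta)_{m_{tv}}}{(V\eta)_{m_{t\cdot}}}. \tag{1.1}
$$

The marginal likelihood is $m(h)=\sum_z q_h(z)\le1$, and we wish to estimate its maximizer.

The Monte Carlo theory closest to ours is of three kinds. The first concerns importance sampling from a fixed posterior distribution or a mixture of them (Geyer, 1994; George and Doss, 2018). Doss and Park (2018) prove asymptotic normality of the resulting maximizer for a geometrically ergodic chain and a compact hyperparameter space. The second combines separate samples drawn on a grid. For this approach, Papaspiliopoulos et al. (2026) prove uniform consistency on compact sets, and give variance bounds for independent draws that can remain moderate when a Gibbs sampler on the grid mixes slowly.

The third places a prior on $h$ and runs a single chain on $(z,h)$. Doss and Linero (2024) develop it for general models, and Xia and Doss (2020) for LDA. Theorems 2 and 3 of the latter paper give consistency, asymptotic normality, and confidence ellipsoids for the maximizers of a Rao-Blackwellized estimator and of the importance weighted estimator of Chen (1994). Both theorems concern a data augmentation chain confined to a compact set that contains the unknown maximizer. The algorithms themselves run on all of $\mathcal O$, and the recommended one updates $h$ by Hamiltonian Monte Carlo (HMC). Xia and Doss conjecture that the HMC chain is geometrically ergodic (their Section 2.2). They leave open a version of their Theorem 2 for that chain and Chen's estimator (their Section 4.2.2).

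Our main result, Theorem 3, supplies that version as a special case. It holds on all of $\mathcal O$ and for an arbitrary update of $h$, provided that the chain is Harris ergodic and the user-chosen weight satisfies an explicit tail condition. It also gives two-sided bounds on the asymptotic covariance that are the same for all updates of $h$. The conjectured route to the HMC result is closed, since that chain is not even polynomially ergodic (Theorem 1). Nor can compactness be removed for the Rao-Blackwellized estimator (Theorem 4).

The reason that no mixing rate is needed is as follows. The error of the estimated surface consists of a random multiple of $m$, which does not move the maximizer, and an average of terms that have conditional mean zero given $h$. That average is exactly the sum of a forward and a backward martingale, both built from the update of $z$ alone.

Section 2 treats the Markov chains, Section 3 contains the main results, and Section 4 deals with Rao-Blackwellization. Section 5 discusses scope and limitations. Proofs are in the Appendix.

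# 2 Two Markov Chains on the Full Hyperparameter Space

We first describe the class of chains considered, then its two principal members, and then their convergence properties.

Let $\mathcal H$ be either $\mathcal O$ or a nondegenerate compact box in $\mathcal O$. Write $g_{a,b}$ for the gamma density with shape $a$ and rate $b$. The prior density $\nu$ is proportional to $\prod_j g_{a,b}(h_j)$ on $\mathcal H$. Put $\bar m=\int m\nu\le1$, and denote the joint, marginal and conditional posteriors by

$$
\pi(z,h)=\frac{q_h(z)\nu(h)}{\bar m},\qquad \mu(h)=\frac{m(h)\nu(h)}{\bar m},\qquad \pi_h(z)=\frac{q_h(z)}{m(h)}.
$$

Let $Q_h$ be one sweep of the collapsed Gibbs sampler of Griffiths and Steyvers (2004). Let $P_z$ be any transition function on $\mathcal H$ that preserves $\pi(h\mid z)$. The chain $X_i=(z_i,h_i)$ moves by

$$
z_{i+1}\sim Q_{h_i}(z_i,\cdot),\qquad h_{i+1}\sim P_{z_{i+1}}(h_i,\cdot). \tag{2.1}
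$$

Its transition function is denoted $K$. The chain is *Harris ergodic* if $\|K^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for every $x$.

We will use the bounds

$$
q_h(z)\ge\kappa(h)^N,\qquad Q_h(z,z')\ge\kappa(h)^N,\qquad\text{where }\ \kappa(h)=\frac{\min_t\alpha_t}{\alpha_\cdot+N}\cdot\frac{\eta}{V\eta+N}. \tag{2.2}
$$

The first is read off from (1.1). For the second, a single-site update selects topic $t$ with probability proportional to $\frac{n_{dt}+\alpha_t}{n_d-1+\alpha_\cdot}\cdot\frac{m_{tv}+\eta}{m_{t\cdot}+V\eta}$, where the counts $n_{dt},m_{tv},m_{t\cdot}$ omit the current word. Each of these numbers is at least $\kappa(h)$, and their sum is at most 1.

## 2.1 The Hamiltonian Monte Carlo Chain

Here $\mathcal H=\mathcal O$. In the coordinates $u=\log h$ the potential is

$$
U_z(u)=-\log q_{e^u}(z)+\sum_j(be^{u_j}-au_j).
$$

The update draws a momentum $y\sim\mathcal N(0,M)$, takes $L$ leapfrog steps of size $\epsilon$, and applies the Metropolis rule for the energy $U_z(u)+y^\top M^{-1}y/2$. This is Algorithm 1 of Xia and Doss (2020). We allow any $\epsilon>0$, any $L\ge1$, and any positive definite $M$.

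## 2.2 The Data Augmentation Chain

Given $(z,h)$, form the following sums, in which all the Bernoulli and beta variables are independent:

$$
I_t=\sum_d\sum_{l=0}^{n_{dt}-1}\mathrm{Bern}\Big(\frac{\alpha_t}{\alpha_t+l}\Big),\qquad
I_\eta=\sum_{t,v}\sum_{l=0}^{m_{tv}-1}\mathrm{Bern}\Big(\frac{\eta}{\eta+l}\Big),
$$

$$
\xi_\alpha=-\sum_d\log\mathrm{Beta}(\alpha_\cdot,n_d),\qquad
\xi_\eta=-V\sum_{t:\,m_{t\cdot}>0}\log\mathrm{Beta}(V\eta,m_{t\cdot}).
$$

The new $h$ has density proportional, on $\mathcal H$, to

$$
g_{a+I_\eta,\,b+\xi_\eta}(\eta)\prod_t g_{a+I_t,\,b+\xi_\alpha}(\alpha_t). \tag{2.3}
$$

In the symmetric model, the product over $t$ is replaced by $g_{a+\sum_tI_t,\,b+T\xi_\alpha}(\alpha)$.

**Theorem 1** *Let $K$ be the HMC chain or the data augmentation chain.*

1. *The chain is Harris ergodic. No two of the measures $K(x,\cdot)$ are mutually singular, and $\mathcal Z\times\mathcal C$ is a small set for every compact $\mathcal C\subseteq\mathcal H$.*
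2. *For the HMC chain there is a constant $C$ such that, for $\pi$-almost every $x$ and all sufficiently large $n$,*
$$
\|K^n(x,\cdot)-\pi\|_{\rm TV}\ge\exp\big(-C\sqrt{\log n}\big).
$$

Topological arguments for the irreducibility of HMC were introduced by Durmus et al. (2020), under growth conditions that exclude the exponential gradient of $U_z$. The mechanism behind Part 2, rejection in light tails, is known from Roberts and Tweedie (1996) and Livingstone et al. (2019). Brown and Jones (2022) give general lower bounds in terms of acceptance probabilities.

# 3 Estimation of the Empirical Bayes Choice Without a Rate of Mixing

Section 3.1 concerns the estimate of the whole surface and makes no assumption about its shape. Section 3.2 concerns the maximizer.

## 3.1 Estimation of the Marginal Likelihood Surface

Let $\{\omega_z\}$ be probability densities on $\mathcal H$. Chen's (1994) estimate of $\mu$, divided by the prior, is

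$$
\widehat m_n(h)=\frac1n\sum_{i=1}^n\frac{\omega_{z_i}(h_i)}{\nu(h_i)}\,\frac{q_h(z_i)}{q_{h_i}(z_i)}. \tag{3.1}
$$

This formula defines $\widehat m_n(h)$ for every $h\in\mathcal O$. We assume one of the following conditions.

W1. The weight $\omega_z=\omega$ does not depend on $z$, and $\omega\le C_\omega\,\nu\,\kappa^{2N}$ for some constant $C_\omega$. The update $P_z$ is arbitrary.

W2. The $\omega_z$ are bounded and vanish outside a compact set $\mathcal C\subseteq\mathcal H$, and $K$ is one of the chains in Theorem 1.

These conditions concern only choices made by the user. Condition W1 holds for every bounded density with compact support, such as the moment-matched gamma weights of Xia and Doss truncated to any compact box. The box need not contain the maximizer, and it confines neither the chain nor the maximization. Condition W1 also holds for untruncated gamma weights with shapes at least $a+2N$ and rates greater than $b$.

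Put $\lambda=\omega/\mu$ under W1, and $\lambda=1_{\mathcal C}/\mu(\mathcal C)$ under W2. Define

$$
\bar\lambda_n=\frac1n\sum_{i=1}^n\lambda(h_i),\qquad \Delta_n(h)=\frac{\bar m\,\widehat m_n(h)}{m(h)}-\bar\lambda_n .
$$

Thus $\bar\lambda_n$ is the overall level of the estimate, and $\Delta_n$ is the error in its shape.

Let $\rho_h$ be the norm of $Q_h$ on the mean-zero functions in $L^2(\pi_h)$. Under W1, put

$$
\rho=\sup_{h:\,\omega(h)>0}\rho_h,\qquad \tau=\frac{1+\rho}{1-\rho}.
$$

By (2.2), $\rho_h\le1-\kappa(h)^N$, so $\tau<\infty$ whenever $\omega$ has compact support. The number $\tau$ does not involve $P_z$.

**Theorem 2**

1. *Suppose that the chain (2.1) is Harris ergodic and that W1 or W2 holds. From every starting point,*
$$
\sup_{h\in\mathcal O}\Big|\frac{\bar m\,\widehat m_n(h)}{m(h)}-1\Big|\xrightarrow{\rm a.s.}0,
$$
*and $n^{1/2}\Delta_n$ converges in distribution, in the supremum norm on $\mathcal O$, to a mean-zero Gaussian process. If $\mathcal S\subseteq\mathcal O$ and $\tilde h_n\in\mathcal S$ satisfies $\widehat m_n(\tilde h_n)\ge(1-n^{-1/2})\sup_{\mathcal S}\widehat m_n$, then $m(\tilde h_n)/\sup_{\mathcal S}m=1-O_P(n^{-1/2})$.*

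2. *Suppose that W1 holds and $X_0\sim\pi$. No ergodicity is assumed. For all $n\ge1$ and $t>0$,*
$$
P\Big(\sup_{h\in\mathcal O}|\Delta_n(h)|\ge t\Big)\le2T^N\exp\Big(-\frac{nt^2}{8C_\omega^2}\Big).
$$
*If $\tau<\infty$, then for all $n$ and $h$,*
$$
\tau^{-1}s^2(h)\le nE\Delta_n(h)^2\le\tau s^2(h),\qquad s^2(h)=\int\frac{\omega(h')^2}{\mu(h')}\Big(\sum_z\frac{\pi_h(z)^2}{\pi_{h'}(z)}-1\Big)dh'.
$$

The quantity $s^2(h)$ is the value of $nE\Delta_n(h)^2$ for independent draws from $\pi$.

## 3.2 Consistency and Asymptotic Normality of the Estimated Maximizer

Let $\mathcal S\subseteq\mathcal O$ be the set over which we maximize. In the symmetric model the natural choice is $\mathcal O$. In the asymmetric model $m$ is invariant under permutations of the $\alpha_t$, and a natural choice is the unbounded cone $\{\alpha_1\le\dots\le\alpha_T\}$. We need two conditions on a point $h^*$.

B1. The point $h^*$ is interior to $\mathcal S$, and $\sup\{m(h):h\in\mathcal S,\ \|h-h^*\|\ge\delta\}<m(h^*)$ for each $\delta>0$.

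B2. The matrix $H=\nabla^2m(h^*)$ is nonsingular.

When $\mathcal S$ is compact, B1 says only that the maximizer is unique and interior.

Let $\hat h_n$ be the maximizer of $\widehat m_n$ on $\mathcal S$, defined arbitrarily if there is not exactly one. Fix $\gamma\in(0,1)$, and divide the run into $J=\lfloor n/\ell\rfloor$ consecutive batches of length $\ell=\lfloor n^\gamma\rfloor$. Let $\widehat m^{[j]}$ be (3.1) computed from batch $j$, let $H_n=\nabla^2\widehat m_n(\hat h_n)$, and put

$$
\widehat\Sigma_n=H_n^{-1}\Big[\frac{\ell}{J}\sum_{j=1}^J\nabla\widehat m^{[j]}(\hat h_n)\,\nabla\widehat m^{[j]}(\hat h_n)^\top\Big]H_n^{-1}. \tag{3.2}
$$

This has the sandwich form familiar from Geyer (1994). Xia and Doss maximize within each batch. We use gradients because a batch spent outside the support of the weights has $\widehat m^{[j]}\equiv0$.

**Theorem 3** *Suppose that the chain (2.1) is Harris ergodic, that W1 or W2 holds, and that B1 and B2 hold. Then, from every starting point:*

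1. *Almost surely, $\widehat m_n$ has a unique maximizer on $\mathcal S$ for all large $n$, and $\hat h_n\to h^*$.*
2. *$n^{1/2}(\hat h_n-h^*)\xrightarrow{d}\mathcal N_p(0,\Sigma)$, where $\Sigma$ is positive definite.*
3. *$\widehat\Sigma_n\to\Sigma$ almost surely. Hence the ellipsoid $\{h:n(\hat h_n-h)^\top\widehat\Sigma_n^{-1}(\hat h_n-h)\le\chi^2_{p,.95}\}$ covers $h^*$ with probability tending to $.95$.*
4. *Suppose that W1 holds and $\tau<\infty$. Let $\Sigma_0$ be the asymptotic covariance of the same estimator for independent draws from $\pi$. Then, whatever the update of $h$,*
$$
\tau^{-1}\Sigma_0\preceq\Sigma\preceq\tau\Sigma_0 .
$$

*In particular, the theorem applies with $\mathcal H=\mathcal O$ to the data augmentation chain, and to the HMC chain for every $\epsilon$, $L$ and $M$.*

The standard strong consistency results for batch means assume geometric or polynomial ergodicity (Jones et al., 2006; Vats et al., 2019). By Theorem 1 they cannot give Part 3 for the HMC chain.

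# 4 Comparison with the Rao-Blackwellized Estimator

Take $\mathcal H=\mathcal O$. Let $r_i(h)$ be the density (2.3) at iteration $i$, divided by $\nu(h)$. For the HMC chain, the augmentation variables are drawn given $X_i$. The estimator in Theorem 2 of Xia and Doss (2020) is $\widehat m_n^{\rm RB}=n^{-1}\sum_{i=1}^nr_i$. The next result shows that their theorem becomes false if compactness is simply deleted.

**Theorem 4** *For either chain of Section 2, every corpus, and every starting point,*
$$
\sup_{h\in\mathcal O}\widehat m_n^{\rm RB}(h)\xrightarrow{\rm a.s.}\infty .
$$
*On each compact subset of $\mathcal O$, $\widehat m_n^{\rm RB}$ is bounded by a constant not depending on $n$. Almost surely, therefore, its maximizers eventually lie outside every given compact set.*

The cause is that rare draws with very small $\xi_\alpha\xi_\eta$ put tall spikes far out in $\mathcal O$. The estimator (3.1) is a combination of the finitely many functions $h\mapsto q_h(z)$, each at most $m$, with coefficients that converge. It cannot develop such spikes.

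# 5 Discussion

The proofs of Theorems 1–3 use only three properties of $Q_h$: it preserves $\pi_h$, it is continuous in $h$, and it satisfies (2.2). Using $k$ sweeps per cycle therefore replaces $\rho$ by at most $\rho^k$. With exact draws of $z$ we have $\tau=1$, and under W1 all Harris ergodic chains then give the same asymptotic covariance. In the symmetric model, the functions entering the variance bounds are invariant under relabelling of topics. So $\rho_h$ may be computed on invariant functions only, and slow label switching does not enter $\tau$.

There are three limitations. First, we do not claim that $\tau$ or $C_\omega$ is moderate for a large corpus, and the update of $h$ still determines how soon $\bar\lambda_n$ is near 1. Second, the negative results in Theorems 1 and 4 come from very rare events, which need not be seen in a run of practical length. Third, untruncated gamma weights with small shape are not covered. In the symmetric model, $\min_zq_h(z)$ has order $\alpha^{k}$ as $\alpha\to0$, where $k=\sum_d(\min(n_d,T)-1)$. The summands of (3.1) then have infinite variance if the shape for $\alpha$ is at most $(a+k)/2$. Truncating the weight removes this difficulty.

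# Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Inequalities between vectors are coordinatewise.

## A.1 Proof of Theorem 1

By (1.1), $\log q_h(z)$ is a signed sum of logarithms of affine functions of $h$ with nonnegative coefficients. The derivative of each logarithm with respect to $u_j$ lies in $[0,1]$, and at most $N$ terms of either sign involve $u_j$. Hence

$$
\|\nabla U_z(u)-be^u\|_\infty\le N+a. \tag{A.1}
$$

Also, $U_z$ is bounded below because $q_h\le1$.

*The range of the HMC proposal.* Fix the initial position $u^0$, and write $v=M^{-1}y$. The leapfrog positions satisfy

$$
u^k=u^0+k\epsilon v-\epsilon^2M^{-1}\Big[\frac k2\nabla U_z(u^0)+\sum_{j=1}^{k-1}(k-j)\nabla U_z(u^j)\Big].
$$

By (A.1), there is $C_0>0$ such that $\|M^{-1}\nabla U_z\|_\infty\le C_0$ on $\{u\le u^0\}$ for every $z$. If $v\le-\frac12\epsilon LC_0\mathbf 1$, induction on $k\le L$ gives

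$$
\|u^k-u^0-k\epsilon v\|_\infty\le\tfrac12\epsilon^2k^2C_0,\qquad u^k\le u^0 .
$$

Take any $u'\le u^0-\epsilon^2L^2C_0\mathbf 1$. The preceding bound shows that the continuous map $v\mapsto v+(u'-u^L(v))/(L\epsilon)$ sends the cube with centre $(u'-u^0)/(L\epsilon)$ and half-width $\epsilon LC_0/2$ into itself. By Brouwer's theorem, $u^L(v)=u'$ for some $v$. Thus the range of $v\mapsto u^L(v)$ contains a lower orthant.

This has two consequences. First, a smooth map takes null sets to null sets, so every subset of that orthant with positive measure has a preimage of positive measure. Acceptance probabilities and the entries of $Q_h$ are positive, and any two lower orthants intersect in a lower orthant. Hence no two measures $K(x,\cdot)$ are mutually singular.

Second, by Sard's theorem the Jacobian determinant of $v\mapsto u^L(v)$ is not identically zero. It is real analytic, so it is nonzero almost everywhere, and the proposal is absolutely continuous. As $\mathcal Z$ is finite, the acceptance probability at a fixed $h$ is bounded away from zero, so some proposal is eventually accepted. Therefore

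$$
K^n(x,A)\to0\quad\text{for every $x$, whenever }\pi(A)=0. \tag{A.2}
$$

For data augmentation, $K(x,\cdot)$ is equivalent to $\pi$ for every $x$, so nonsingularity and (A.2) are immediate.

*Harris ergodicity.* Let $\pi(A)>0$ and $\phi(x)=P_x(X_n\in A\text{ infinitely often})$. Then $K\phi=\phi$, so $E_\pi(\phi(X_1)-\phi(X_0))^2=0$. Thus, for almost every $x$, $\phi$ equals $\phi(x)$ almost surely under $K(x,\cdot)$. By nonsingularity, $\phi$ is almost everywhere constant. The constant is 0 or 1 by Lévy's zero-one law, and it is at least $\pi(A)$ by stationarity, so it is 1. Now (A.2) gives $\phi(x)=\lim K^n\phi(x)=1$ for every $x$.

The chain is therefore positive Harris recurrent, and nonsingularity excludes a period greater than 1. Such a chain converges in total variation from every point (Meyn and Tweedie, 2009, Theorem 13.3.3).

Both kernels map bounded continuous functions to continuous functions. For HMC this follows from dominated convergence, and for data augmentation from Scheffé's lemma. For an irreducible chain with this property whose support has nonempty interior, compact sets are petite. Under aperiodicity, petite sets are small (Meyn and Tweedie, 2009, Proposition 6.2.8 and Theorem 5.5.7). This proves Part 1.

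*Slow convergence.* There is a vector $s>0$ with $M^{-1}s>0$. Indeed, a minimizer of $s^\top M^{-1}s$ on the simplex satisfies $(M^{-1}s)_j\ge s^\top M^{-1}s>0$ for all $j$, and it can be perturbed to have positive entries. For large $r$, put $E_r=\mathcal Z\times\{h:\|h-rs\|_\infty\le1\}$. On these sets $\kappa$ is bounded below uniformly in $r$. Hence $\pi(E_r)\ge e^{-Cr}$, and $U_z\le Cr$ on $E_r$.

Start a trajectory in $E_r$ with $\|y\|\le\delta r$. By (A.1), the momentum after the first half step is $y'=y-\frac12\epsilon brs+O(1)$. For a small fixed $\delta$ and all large $r$,

$$
M^{-1}y'\le-cr\mathbf 1,\qquad y'^\top M^{-1}y'-y^\top M^{-1}y\ge cr^2 .
$$

Since $u^0=O(\log r)$, we get $u^1\le0$. The gradient is bounded on $\{u\le0\}$, so by induction all later positions stay in that set and all later momenta equal $y'+O(1)$. The energy therefore rises by at least $cr^2-Cr$. Combining this with the Gaussian bound on $P(\|y\|>\delta r)$, the acceptance probability on $E_r$ is at most $e^{-c_1r^2}$, for some $c_1>0$ and all large $r$.

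Let $A_n=E_r$ with $r^2=3c_1^{-1}\log n$. By stationarity, for large $n$,

$$
\int_{A_n^c}K^n(x,A_n)\,\pi(dx)=P_\pi(X_0\in A_n,\ X_n\notin A_n)\le n^{-2}\pi(A_n).
$$

So $\sum_n1\{x\notin A_n\}K^n(x,A_n)/\pi(A_n)$ is finite for almost every $x$. Each $x$ lies in only finitely many $A_n$. For almost every $x$, the total variation distance is therefore eventually at least $\pi(A_n)/2\ge\exp(-C\sqrt{\log n})$. ∎

## A.2 Two Lemmas on Additive Functionals

For a function $f$, write $S(i,k)=\sum_{l=i+1}^{i+k}f(X_l)$ and $S_n=S(0,n)$. Call a bounded $f$ *decomposable* if, in the stationary chain,

$$
f(X_i)=F(X_i,X_{i+1})+B(X_i,X_{i+1})+\phi(X_i)-\phi(X_{i+1}), \tag{A.3}
$$

where $F$, $B$ and $\phi$ are bounded, $E[F(X_i,X_{i+1})\mid X_i]=0$, and $E[B(X_i,X_{i+1})\mid X_{i+1}]=0$. By the Markov property, the $F$ terms are martingale differences in forward time and the $B$ terms are martingale differences in reversed time. Decomposable functions form a linear space. Decompositions of this type go back to Lyons and Zheng (1988); see Wu (1999) for the nonreversible case. Part 2 of the next lemma is a classical small-set construction (Nummelin, 1984).

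**Lemma 1** *Let $X_0\sim\pi$, and let $\|\cdot\|$ denote the $L^2$ norm.*

1. *Suppose that $\sum_z\pi_h(z)f(z,h)=0$ and $|f(z,h)|\le C_f\kappa(h)^N$ for all $z$ and $h$. Then $f$ is decomposable, and*
$$
P(|S_n|\ge nt)\le2\exp\big(-nt^2/(8C_f^2)\big).
$$
*If $\|f\|>0$, then $\inf_nES_n^2/n>0$. If $\rho<1$ and $f(\cdot,h)=0$ whenever $\rho_h>\rho$, then*
$$
\tau^{-1}\|f\|^2\le ES_n^2/n\le\tau\|f\|^2\quad\text{for every }n.
$$
2. *Let $K$ be as in Theorem 1. Suppose that $f$ is bounded, has $\pi$-mean zero, and vanishes outside $A=\mathcal Z\times\mathcal C$, where $\mathcal C$ is compact and $\pi(A)>0$. Then $f$ is decomposable, and $\lim ES_n^2/n>0$ if $\|f\|>0$.*

*Proof.* 1. Let $Q_h^*$ be the adjoint of $Q_h$ in $L^2(\pi_h)$, and put $R_h=Q_hQ_h^*$. Write $Q,Q^*,R$ for the corresponding operators on functions of $(z,h)$, acting with $h$ fixed. By (2.2), $Q_h(z,\cdot)\ge\kappa(h)^N\pi_h$, and hence $R_h(z,\cdot)\ge\kappa(h)^N\pi_h$. So $R_h$ contracts the supremum norm of $\pi_h$-centred functions by the factor $1-\kappa(h)^N$. The function $g=\sum_{k\ge0}R^kf$ therefore satisfies $|g|\le C_f$ and $g-Rg=f$. Put

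$$
F_i=(Q^*g)(z_{i+1},h_i)-(Rg)(z_i,h_i),\qquad B_i=g(z_i,h_i)-(Q^*g)(z_{i+1},h_i).
$$

Then $f(X_i)=F_i+B_i$, and $E[F_i\mid X_i]=0$ by (2.1). Given $(h_i,z_{i+1},h_{i+1})$, the variable $z_i$ has law $Q^*_{h_i}(z_{i+1},\cdot)$, because the draw of $h_{i+1}$ does not use $z_i$. So $E[B_i\mid X_{i+1}]=0$, and (A.3) holds with $\phi=0$.

Given $X_0,\dots,X_i$, the variable $F_i$ is centred and lies in an interval of length $2C_f$. The same is true of $B_i$ given $h_i,X_{i+1},X_{i+2},\dots$. Hoeffding's lemma and the Cauchy-Schwarz inequality give

$$
Ee^{\theta S_n}\le\big(Ee^{2\theta\sum F_i}\,Ee^{2\theta\sum B_i}\big)^{1/2}\le e^{2n\theta^2C_f^2}.
$$

Taking $\theta=\pm t/(4C_f^2)$ yields the tail bound.

Since $(z_{i+1},h_i)\sim\pi$,

$$
\|B_0\|^2=\|g\|^2-\|Q^*g\|^2=\langle g,f\rangle,\qquad \|F_0\|^2=\|Q^*g\|^2-\|Rg\|^2=\langle g,f\rangle-\|f\|^2 .
$$

For $\|f\|>0$, orthogonality of martingale differences and the triangle inequality now give

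$$
\frac{\|f\|^2}{\|B_0\|+\|F_0\|}=\|B_0\|-\|F_0\|\le\frac{\|S_n\|}{\sqrt n}\le\|B_0\|+\|F_0\| .
$$

This proves positivity. Under the last hypothesis, $\langle g,f\rangle=\sum_k\langle R^kf,f\rangle\le\|f\|^2/(1-\rho^2)$. Hence $\|B_0\|+\|F_0\|\le(1+\rho)(1-\rho^2)^{-1/2}\|f\|=\tau^{1/2}\|f\|$, which gives both variance bounds.

2. Since $A$ is small, there are $r\ge1$, $\delta>0$ and a probability measure $\psi$ such that $\widetilde K(x,\cdot)=K^r(x,\cdot)-\delta1_A(x)\psi$ is a nonnegative kernel. As $\delta1_A=1-\widetilde K1$, telescoping gives $\sum_k\widetilde K^k1_A\le1/\delta$. So $\phi_0=\sum_k\widetilde K^kf$ is bounded, and

$$
\phi_0-K^r\phi_0=f-\delta\psi(\phi_0)1_A .
$$

Integrating against $\pi$ shows that $\psi(\phi_0)=0$. Thus $\phi=\sum_{k<r}K^k\phi_0$ is bounded and solves $\phi-K\phi=f$. This gives (A.3) with $B=0$ and $F(x,x')=\phi(x')-K\phi(x)$, and so $ES_n^2/n\to EF^2$.

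If $EF^2=0$, then for almost every $x$ the function $\phi$ is almost surely constant under $K(x,\cdot)$. By nonsingularity these constants agree. Hence $\phi$ is almost everywhere constant and $\|f\|=0$. ∎

The central limit theorem in the next lemma can be deduced from Chen (1999). We give a direct proof, using Peligrad's (2020) idea of conditioning on both ends of a block.

**Lemma 2** *Suppose that the chain is Harris ergodic and $f$ is decomposable. Then $\sigma^2=\lim E_\pi S_n^2/n$ exists. From every starting point, $S_n/\sqrt n\xrightarrow{d}\mathcal N(0,\sigma^2)$, and almost surely*

$$
S_n=O\big(\sqrt{n\log n}\big),\qquad \frac1{J\ell}\sum_{j=0}^{J-1}S(j\ell,\ell)^2\to\sigma^2 .
$$

*Proof.* Since $f$ is bounded, changing finitely many $X_i$ affects none of the limit statements. The laws of $(X_i)_{i\ge k}$ under $P_x$ and $P_\pi$ differ by at most $\|K^k(x,\cdot)-\pi\|_{\rm TV}$, which tends to zero. So we may assume stationarity. Applying Azuma's inequality to the two martingales in (A.3) gives $ES_n^4\le Cn^2$. With the Borel-Cantelli lemma, it also gives $S_n=O(\sqrt{n\log n})$.

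*Step 1: the variance.* Put $Z_n=E(S_n\mid X_0,X_n)$ and $v_n=E(S_n-Z_n)^2\le Cn$. Further conditioning cannot increase an expected conditional variance. By the Markov property, therefore,

$$
v_{n+k}\ge E\operatorname{Var}(S_{n+k}\mid X_0,X_n,X_{n+k})=v_n+v_k .
$$

By Fekete's lemma, $v_n/n$ has a finite limit, which we call $\sigma^2$.

Fix $k$, take $n>2k$, and put $S'=\sum_{i=k}^{n-k}f(X_i)$ and $\delta_k=\int\|K^k(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)$. The law of $(X_0,S',X_n)$ is within $2\delta_k$ of the product of its three marginals. So the law of $(Z_n,S')$ is within $4\delta_k$ of the product of its two marginals. The variable $Z_nS'$ has mean zero under that product, and second moment at most $Cn^2$ under both laws. By Cauchy-Schwarz, $|EZ_nS'|\le Cn\delta_k^{1/2}$. Hence

$$
EZ_n^2=EZ_nS_n\le Cn\delta_k^{1/2}+Ck\sqrt n .
$$

Since $\delta_k\to0$, we have $EZ_n^2=o(n)$. Thus $ES_n^2/n=(v_n+EZ_n^2)/n\to\sigma^2$.

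*Step 2: normality.* Fix $r$, and put $D_j=S(jr,r)-E[S(jr,r)\mid X_{jr},X_{(j+1)r}]$. These are bounded, stationary, ergodic martingale differences with variance $v_r$. So $(kr)^{-1/2}\sum_{j<k}D_j$ converges in distribution to $\mathcal N(0,v_r/r)$ as $k\to\infty$.

The remainder $S_{kr}-\sum_{j<k}D_j$ equals $E(S_{kr}\mid X_0,X_r,\dots,X_{kr})$. By orthogonality its second moment is $ES_{kr}^2-kv_r$. After division by $kr$, this tends to $\sigma^2-v_r/r$. Letting $r\to\infty$ proves the central limit theorem.

*Step 3: a pathwise fourth moment bound.* We claim that there is a constant $C_1$ such that, almost surely for all large $n$,

$$
\frac1J\sum_{j=0}^{J-1}S(j\ell+r,k)^4\le C_1k^2\qquad\text{for all }0\le r\le\ell,\ 1\le k\le\ell. \tag{A.4}
$$

The $\phi$ terms in (A.3) contribute a bounded amount to each sum. Let $W_j$ be $k^{-2}$ times the fourth power of the sum of the $F$ terms in $S(j\ell+r,k)$. The windows are disjoint. By Azuma's inequality, each moment of $W_j$, conditional on the history before its window, is bounded by a constant not depending on $j,k,r,n$.

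By Burkholder's inequality, the average of the $W_j$ minus their conditional means has $q$th absolute moment at most $C_qJ^{-q/2}$, for every $q\ge2$. There are at most $2n^2$ pairs $(r,k)$, and $J$ has order $n^{1-\gamma}$. For large $q$, Markov's inequality and Borel-Cantelli show that all these centred averages are eventually at most 1. The conditional means are bounded, so the $F$ terms satisfy the claim. The same argument in reversed time handles the $B$ terms.

*Step 4: batch means.* Fix $A>0$. Put $\psi(t)=\min(t^2,A)$ and $\psi_*=E\psi(\sigma Z)$, where $Z$ is standard normal. Put $\varphi_k(x)=E_x\psi(S_k/\sqrt k)$. The central limit theorem holds from every starting point, so $\varphi_k(x)\to\psi_*$ for every $x$. Apply the ergodic theorem to $\sup_{k\ge k_0}|\varphi_k-\psi_*|$ and let $k_0\to\infty$. This gives

$$
\frac1n\sum_{i=0}^{n-1}|\varphi_\ell(X_i)-\psi_*|\xrightarrow{\rm a.s.}0 .
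$$

Fix $\delta\in(0,1)$. There are at least $\delta\ell$ integers in $[0,\delta\ell]$. Averaging over them, we can choose random integers $r_n\in[0,\delta\ell]$ such that $J^{-1}\sum_j|\varphi_\ell(X_{j\ell+r_n})-\psi_*|\to0$ almost surely.

For each deterministic $r$, the variables $\psi(S(j\ell+r,\ell)/\sqrt\ell)-\varphi_\ell(X_{j\ell+r})$ are bounded martingale differences in $j$. By Azuma's inequality, a union bound, and Borel-Cantelli, their averages tend to zero almost surely, uniformly over $0\le r\le\ell$. Consequently

$$
\frac1J\sum_j\psi\big(S(j\ell+r_n,\ell)/\sqrt\ell\big)\xrightarrow{\rm a.s.}\psi_* .
$$

Now $S(j\ell,\ell)-S(j\ell+r,\ell)=S(j\ell,r)-S(j\ell+\ell,r)$, and $\psi$ has Lipschitz constant $2\sqrt A$. By (A.4), replacing $r_n$ by 0 eventually changes the last average by at most $4C_1^{1/4}\sqrt{A\delta}$. Letting $\delta\to0$ along a sequence, we may take $r_n=0$ in the last display. Finally, $0\le t^2-\psi(t)\le t^4/A$. Using (A.4) once more and letting $A\to\infty$ completes the proof. ∎

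## A.3 Proof of Theorem 2

For $\zeta\in\mathcal Z$, define

$$
e_\zeta(z,h)=1\{z=\zeta\}\frac{\omega_\zeta(h)}{\pi(\zeta,h)}-\lambda(h),\qquad \bar e_n(\zeta)=\frac1n\sum_{i=1}^ne_\zeta(X_i).
$$

From (3.1), for every $h\in\mathcal O$,

$$
\bar m\,\widehat m_n(h)=\bar\lambda_n\,m(h)+\sum_\zeta q_h(\zeta)\bar e_n(\zeta),\qquad \Delta_n(h)=\sum_\zeta\pi_h(\zeta)\bar e_n(\zeta). \tag{A.5}
$$

In particular, $\sup_h|\Delta_n(h)|\le\max_\zeta|\bar e_n(\zeta)|$.

Under W1, $e_\zeta=\lambda(h)\big(1\{z=\zeta\}/\pi_h(\zeta)-1\big)$, which is centred under each $\pi_h$. By (2.2), both $\lambda$ and $|e_\zeta|$ are at most

$$
\frac{\omega(h)}{\pi(\zeta,h)}=\frac{\bar m\,\omega(h)}{\nu(h)q_h(\zeta)}\le C_\omega\kappa(h)^N .
$$

So Part 1 of Lemma 1 applies. Under W2, $e_\zeta$ is bounded, has mean zero, and vanishes outside $\mathcal Z\times\mathcal C$, so Part 2 applies. In both cases the lemma also applies to all linear combinations of the $e_\zeta$, and $\lambda$ is bounded with $\int\lambda\mu=1$.

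Suppose that the chain is Harris ergodic. Let $\bar e^{[j]}$ be the average of the vector $e=(e_\zeta)$ over batch $j$. The ergodic theorem, Lemma 2, the Cramér-Wold device and polarization give a matrix $\Lambda$ such that

$$
n^{1/2}\bar e_n\xrightarrow{d}\mathcal N(0,\Lambda), \tag{A.6}
$$

and, almost surely,

$$
\bar\lambda_n\to1,\qquad \bar e_n=O\big(\sqrt{\log n/n}\big),\qquad \frac\ell J\sum_j\bar e^{[j]}\bar e^{[j]\top}\to\Lambda . \tag{A.7}
$$

By (A.5), $\Delta_n$ is the image of $\bar e_n$ under a fixed bounded linear map into the bounded functions on $\mathcal O$. This proves uniform consistency and the Gaussian limit. Writing $d_n=\sup_h|\Delta_n(h)|$, we have for large $n$

$$
\frac{m(\tilde h_n)}{\sup_{\mathcal S}m}\ge(1-n^{-1/2})\frac{\bar\lambda_n-d_n}{\bar\lambda_n+d_n}=1-O_P(n^{-1/2}),
$$

which completes Part 1.

For Part 2, apply the tail bound of Lemma 1 to each of the $T^N$ functions $e_\zeta$. Then apply its variance bounds to $f=\sum_\zeta\pi_h(\zeta)e_\zeta$, for which $\|f\|^2=s^2(h)$. ∎

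## A.4 Proof of Theorem 3

*Part 1.* By (A.5) and (A.7), almost surely $\bar m\,\widehat m_n\to m$ uniformly on $\mathcal O$, and the first two derivatives converge uniformly on compact sets. Choose a closed ball in $\mathcal S$, centred at $h^*$, on which $\nabla^2m$ is negative definite. Eventually $\widehat m_n$ is strictly concave on this ball. By B1, for each $\delta>0$ its supremum over $\{h\in\mathcal S:\|h-h^*\|\ge\delta\}$ is eventually less than $\widehat m_n(h^*)$. This gives existence, uniqueness and convergence of $\hat h_n$.

*Part 2.* Let $G$ be the matrix with columns $\nabla q_{h^*}(\zeta)$. Since $\nabla m(h^*)=0$, (A.5) gives $\bar m\nabla\widehat m_n(h^*)=G\bar e_n$. For large $n$ we have $\nabla\widehat m_n(\hat h_n)=0$, and hence

$$
\hat h_n-h^*=-\widetilde H_n^{-1}G\bar e_n,\qquad \widetilde H_n=\int_0^1\bar m\nabla^2\widehat m_n\big(h^*+t(\hat h_n-h^*)\big)\,dt\xrightarrow{\rm a.s.}H. \tag{A.8}
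$$

By (A.6), asymptotic normality holds with $\Sigma=H^{-1}G\Lambda G^\top H^{-1}$.

For positive definiteness, take $v\ne0$ and consider

$$
f_v(z,h)=v^\top Ge(z,h)=v^\top\nabla q_{h^*}(z)\,\frac{\omega_z(h)}{\pi(z,h)} .
$$

The number $v^\top G\Lambda G^\top v$ is the limit of $E_\pi S_n^2/n$ for $f_v$. By Lemma 1 it is positive unless $v^\top\nabla q_{h^*}(z)=0$ for every $z$. Suppose that this is so. Then every ratio of products of the $q_h(z)$ has derivative zero at $h^*$ in direction $v$. Write $v=(v_1,\dots,v_T,v_\eta)$, with all $v_t$ equal in the symmetric model.

Fix topics $s\ne t$. For a set $A$ of word positions, let $z^A$ assign topic $s$ on $A$ and topic $t$ elsewhere. There are positions $i,j$ that lie in different documents and carry different words, since otherwise all words in the corpus would be equal. By (1.1),

$$
\frac{q_h(z^{\{i,j\}})\,q_h(z^\emptyset)}{q_h(z^{\{i\}})\,q_h(z^{\{j\}})}=\frac{V\eta}{V\eta+1}\cdot\frac{V\eta+N-2}{V\eta+N-1}.
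$$

This has positive derivative in $\eta$, so $v_\eta=0$.

Next take $i$ in a document with $n_d\ge2$. The ratio $q_h(z^{\{i\}})/q_h(z^\emptyset)$ is $\alpha_s/(\alpha_t+n_d-1)$ times a positive function of $\eta$. Hence $v_s/\alpha_s^*=v_t/(\alpha_t^*+n_d-1)$ for all $s\ne t$. Choosing $s$ to maximize $|v_s|/\alpha_s^*$ shows that this maximum is zero. So $v=0$, a contradiction.

*Part 3.* By (A.7) and (A.8), $\sqrt\ell\,\nabla m(\hat h_n)=O(\sqrt{\ell\log n/n})\to0$ almost surely. Apply (A.5) to batch $j$. Since $\lambda$ is bounded,

$$
\sqrt\ell\,\bar m\nabla\widehat m^{[j]}(\hat h_n)=G_n\sqrt\ell\,\bar e^{[j]}+o(1)\quad\text{uniformly in }j,
$$

where $G_n$ has columns $\nabla q_{\hat h_n}(\zeta)$ and tends to $G$. By (A.7) and Cauchy-Schwarz, $\bar m^2$ times the bracket in (3.2) tends to $G\Lambda G^\top$. Also $\bar mH_n\to H$, so $\widehat\Sigma_n\to\Sigma$ almost surely. The coverage statement follows from Slutsky's theorem.

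*Part 4.* For independent draws, (A.8) gives $\Sigma_0=H^{-1}\operatorname{Cov}_\pi(Ge)H^{-1}$. Apply the two variance bounds of Lemma 1 to each $f_v$, and let $n\to\infty$. ∎

## A.5 Proof of Theorem 4

Each $r_i$ is a product of $p$ factors of the form

$$
\frac{g_{a+k,\,b+\xi}(x)}{g_{a,b}(x)}=\frac{\Gamma(a)(b+\xi)^{a+k}}{\Gamma(a+k)\,b^a}\,x^ke^{-\xi x},\qquad 0\le k\le N,\quad\xi>0 .
$$

For $x$ in a compact subset of $(0,\infty)$, this is bounded uniformly in $k$ and $\xi$. That proves boundedness on compact sets.

At $x=1/\xi$ the factor is at least $c\,\xi^{-k}$. So if all $2N$ Bernoulli variables equal 1, then

$$
r_i^*:=\sup_hr_i(h)\ge c\,(\xi_\alpha\xi_\eta)^{-N}.
$$

Call iteration $i$ *central* if its augmentation variables are drawn given a value $h\in[1,2]^p$. Condition on the history just before such a draw. All the Bernoulli variables equal 1 with probability at least $N^{-2N}$, independently of $\xi_\alpha$ and $\xi_\eta$.

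The variable $-\log\mathrm{Beta}(s,k)$ is distributed as a sum of independent exponentials with rates $s,\dots,s+k-1$, as its Laplace transform shows. Hence $\xi_\alpha$ and $\xi_\eta/V$ are independent, and each is stochastically smaller than a $\mathrm{Gamma}(N,1)$ variable. The $N$th power of such a gamma variable has density at least $e^{-1}/N!$ on $(0,1)$. For $t<1$, the set $\{(x,x')\in(0,1)^2:xx'<t\}$ has area greater than $t\log(1/t)$. At a central iteration, therefore,

$$
P(r_i^*>x\mid\text{history})\ge c\,\frac{\log x}{x}\qquad\text{for all large }x,
$$

uniformly in the history.

Let $N_n$ be the number of central iterations up to time $n$, and put $\delta=\mu([1,2]^p)/2$. By Theorem 1 and the ergodic theorem, almost surely $N_n\ge\delta n$ for all large $n$. Conditioning successively at the central iterations gives, for each $A\ge1$ and all large $n$,

$$
P\Big(\max_{i\le n}r_i^*\le An,\ N_n\ge\delta n\Big)\le\Big(1-\frac{c\log(An)}{An}\Big)^{\delta n}\le n^{-c\delta/A}.
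$$

This is summable along $n=2^k$. So almost surely $\max_{i\le2^k}r_i^*>A2^k$ for all large $k$. Since the $r_i$ are nonnegative, $\sup_h\widehat m_n^{\rm RB}(h)\ge A/2$ for all large $n$. As $A$ is arbitrary, the theorem follows. ∎

# References

Blei, D. M., Ng, A. Y. and Jordan, M. I. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research* **3** 993–1022.

Brown, A. and Jones, G. L. (2022). Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

Chen, M.-H. (1994). Importance-weighted marginal Bayesian posterior density estimation. *Journal of the American Statistical Association* **89** 818–824.

Chen, X. (1999). Limit theorems for functionals of ergodic Markov chains with general state space. *Memoirs of the American Mathematical Society* **139**.

Doss, H. and Linero, A. (2024). Scalable empirical Bayes inference and Bayesian sensitivity analysis. *Statistical Science* **39** 601–622.

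Doss, H. and Park, Y. (2018). An MCMC approach to empirical Bayes inference and Bayesian sensitivity analysis via empirical processes. *The Annals of Statistics* **46** 1630–1663.

Durmus, A., Moulines, É. and Saksman, E. (2020). Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. *The Annals of Statistics* **48** 3545–3564.

George, C. P. and Doss, H. (2018). Principled selection of hyperparameters in the latent Dirichlet allocation model. *Journal of Machine Learning Research* **18** 1–38.

Geyer, C. J. (1994). On the convergence of Monte Carlo maximum likelihood calculations. *Journal of the Royal Statistical Society,* Series B **56** 261–274.

Griffiths, T. L. and Steyvers, M. (2004). Finding scientific topics. *Proceedings of the National Academy of Sciences* **101** 5228–5235.

Jones, G. L., Haran, M., Caffo, B. S. and Neath, R. (2006). Fixed-width output analysis for Markov chain Monte Carlo. *Journal of the American Statistical Association* **101** 1537–1547.

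Livingstone, S., Betancourt, M., Byrne, S. and Girolami, M. (2019). On the geometric ergodicity of Hamiltonian Monte Carlo. *Bernoulli* **25** 3109–3138.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

Meyn, S. P. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Nummelin, E. (1984). *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press.

Papaspiliopoulos, O., Stumpf-Fétizon, T. and Weare, J. (2026). Functional estimation of the marginal likelihood. arXiv:2602.07148.

Peligrad, M. (2020). A new CLT for additive functionals of Markov chains. *Stochastic Processes and their Applications* **130** 5695–5708.

Roberts, G. O. and Tweedie, R. L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* **2** 341–363.

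Vats, D., Flegal, J. M. and Jones, G. L. (2019). Multivariate output analysis for Markov chain Monte Carlo. *Biometrika* **106** 321–337.

Wu, L. (1999). Forward-backward martingale decomposition and compactness results for additive functionals of stationary ergodic Markov processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **35** 121–141.

Xia, W. and Doss, H. (2020). Scalable hyperparameter selection for latent Dirichlet allocation. *Journal of Computational and Graphical Statistics* **29** 875–895.
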